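# Clearing a Power Market without Relaxing Demands: An $O(\sqrt m)$-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of customers in a capacitated power network with $m$ arcs. Suppliers are interchangeable and charge per unit, flow may be split, and demands may exceed capacities. The goal is to serve a set of customers of maximum weight within a budget. Cook, Faber, Marathe, Srinivasan and Sussmann showed that this problem is hard to approximate within $m^{1/2-\delta}$. For weights at most 1 and $0<\epsilon\le 1/2$, they obtained weight $\Omega(\epsilon\cdot OPT^2/m)$ while delivering only a $1-\epsilon$ fraction of each accepted demand.

We remove both the shortfall and the factor $\epsilon$. Our deterministic polynomial-time algorithm meets every accepted demand in full, respects the capacities and the budget, and obtains weight $\Omega(OPT^2/m)$ for weights at most 1. It is an $O(\sqrt m)$-approximation, and the exponent is optimal unless $P=NP$. We also obtain an $O(\sqrt{m+k})$-approximation for $k$ bilateral contracts with many sources and sinks, a case left open by Cook et al. This last result is for their model, in which a rejected contract may still inject or withdraw power. If that is forbidden, no finite ratio is achievable unless $P=NP$.

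**Key words and phrases:** Approximation algorithms, market clearing, splittable flow, all-or-nothing demands, lexicographically optimal flows, greedy algorithms.

## 1 Introduction

When a transmission network cannot carry all the power that has been ordered, its operator has to turn some customers away. Cook, Faber, Marathe, Srinivasan and Sussmann [6] formulated this decision as a family of optimization problems. Two features separate these problems from classical routing. One order may exceed the capacity of any single line, so that it must be split over many paths. Also, power from different generators is indistinguishable, so a customer may be fed from anywhere.

Their central algorithmic result concerns a pooled market in which suppliers post prices and the total payment is limited by a budget. It is a bicriteria result: an accepted customer is promised only a $1-\epsilon$ fraction of its demand, and the guaranteed weight tends to zero with $\epsilon$. Their hardness result concerns demands that are met in full. The two bounds therefore refer to different problems, and for full service they leave the best ratio anywhere between roughly $\sqrt m$ and the trivial $m$.

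This paper closes that gap. We (i) give an $O(\sqrt m)$-approximation that relaxes no constraint, (ii) show that its dependence on the optimum value is essentially the best possible, and (iii) apply it to bilateral contracts with many sources, which is the main open problem named in [6].

**Large demands in communication networks.** The same problem arises when a server streams data to clients over several paths, and a client benefits only if it receives its whole rate. If each demand must use one path, the problem is hard to approximate within $m^{1-\delta}$, even with one source [2, 16]. Our result shows that with splitting the exponent is $1/2$, however widely the demands and capacities vary.

**Organization.** Section 2 defines the problems, states the results and reviews earlier work. Section 3 gives two examples, and Section 4 proves the lower bounds. Section 5 collects facts about flows and cuts. Section 6 introduces our way of pricing customers, and Section 7 presents and analyzes the algorithm. Section 8 treats bilateral contracts and other variants, and Section 9 concludes.

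## 2 Problem Definitions and Results

Let $G=(V,E)$ be a digraph with $m$ arcs; parallel arcs are allowed. An undirected edge is modeled by two opposite arcs. We are given disjoint sets $U\subseteq V$ of *suppliers* and $C\subseteq V$ of *customers*. Arc $e$ has capacity $c_e$, supplier $s$ has unit price $p_s$, and customer $i$ has demand $d_i$ and weight $w_i$. There is also a budget $B$. All these numbers are positive rationals. Taking $B=(\max_s p_s)\sum_i d_i$ models the absence of a budget.

A *flow* is a vector $f$ with $0\le f_e\le c_e$ for all $e\in E$. We write $f_{in}(v)$ for its net inflow at $v$, and $f_{out}(v)=-f_{in}(v)$.

**Definition 1 ([6], Section 6)** *A solution to problem $\mathcal P$ is a set $S\subseteq C$ together with a flow $f$ such that:*

- *(A1) only suppliers have positive net outflow, and only customers have positive net inflow;*
- *(A2) $f_{in}(i)\ge d_i$ for all $i\in S$;*
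- *(A3) $\sum_{s\in U}p_sf_{out}(s)\le B$.*

*Its value is $w(S)=\sum_{i\in S}w_i$, and $OPT$ is the largest value of a solution. The $\epsilon$-relaxed version replaces $d_i$ by $(1-\epsilon)d_i$ in (A2).*

In the bilateral setting we have an undirected capacitated network with $m$ edges, and $k$ contracts. Contract $j$ has a seller $u_j$, a buyer $v_j$, an amount $\alpha_j>0$ and a weight $w_j>0$. Form a digraph $H$ by replacing each edge with two opposite arcs and adding two vertices $s,t$. For each $j$, add a *seller arc* $(s,u_j)$ and a *buyer arc* $(v_j,t)$, both of capacity $\alpha_j$.

**Definition 2 ([6], Section 2)** *A set $R$ of contracts is* satisfiable *if some $s$–$t$ flow in $H$ saturates both arcs of every $j\in R$. The* bilateral problem *asks for a satisfiable set of maximum weight. The case $w_j=1$ is* (0/1-VERSION, MAX-#CONTRACTS)*, and the case $w_j=\alpha_j$ is* (0/1-VERSION, MAX-FEASIBLE FLOW).

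**Remark:** As in [6], the arcs of a contract outside $R$ may carry any amount up to their capacity. Section 8.1 also considers the *strict* variant, in which they must be empty.

### 2.1 Summary of Results

Let all weights be at most 1, and let $y^*\ge OPT$ be the value of the linear relaxation of [6], which we recall in Example 1. For $0<\epsilon\le1/2$ and $y^*<m$, Theorem 7.2(ii) of [6] finds an $\epsilon$-relaxed solution of value $\Omega(\epsilon (y^*)^2/m)$, and hence of value $\Omega(\epsilon\cdot OPT^2/m)$.

Our main result, Theorem 7.3, finds a solution of $\mathcal P$ itself of value at least
$$\max\left\{\frac{OPT^2}{228\,m},\ \frac{OPT}{16\sqrt m}\right\}.$$
No relation between demands and capacities is assumed. The bound is in terms of $OPT$ rather than $y^*$, and Example 1 shows that this is unavoidable when demands are met in full. It does not subsume the separate trade-off of [6] for $\epsilon>1/2$, where customers are promised less than half of their demand.

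Theorem 4.2 shows that neither term can be improved by a fixed power of $m$ unless $P=NP$. For the bilateral problem, Theorem 8.1 gives the ratio $32\sqrt{m+k}$, and Theorem 4.2 shows that the exponent is again optimal. Section 9 of [6] asks for the approximability of the multi-source (0/1-VERSION, MAX-FEASIBLE FLOW) problem. These two theorems determine it, up to subpolynomial factors, as a function of $m+k$.

Our algorithm is greedy. We fill the unused part of the network with a fictitious *background load*, shared fairly among the vertices according to their degrees. A customer pays a toll for the portion of this load that it would displace. The tolls of any feasible set of customers add up to $O(m)$ (Lemma 6.2). The main new step is Lemma 7.1: a customer of toll $\tau$ can be inserted into *any* feasible set by evicting at most $\tau$ of its members and buying a controlled amount of extra power.

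The closest earlier work is [6]. Some of its algorithms were evaluated experimentally in [3]. For integral splittable flow with integer capacities, Guruswami et al. [11] obtain the ratio $O(\sqrt{md_{max}}\log^2m)$, which depends on the largest demand. Chaturvedi et al. [5] obtain nearly optimal weight for all-or-nothing multicommodity flow with arbitrary demands, but exceed capacities by a factor $O(\log m/\log\log m)$. The constant-factor result of Dinitz, Garg and Goemans [7] for single-source throughput assumes that no demand exceeds any capacity. We know of no earlier ratio $O(m^{1-\delta})$, with $\delta>0$ fixed, for general instances of $\mathcal P$.

Several of our ingredients are classical. The background load is a variant, with priced supplies, of the lexicographically optimal flows and bases of Megiddo [14] and Fujishige [8]. Loads proportional to degrees are used to test expansion, for example in [13]. Bounding a cut when no wide augmenting path exists is the standard argument behind capacity scaling [1]. The final summation follows the analysis of the greedy algorithm for disjoint paths [12].

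## 3 Illustrative Examples: Obstacles to Full Service

Both examples have one supplier $s$, unit weights and no budget.

**Example 1.** The relaxation of [6] chooses, for each customer $i$, a fraction $x_i\in[0,1]$ and a flow $f^{(i)}$ that delivers $x_id_i$ to $i$. It requires $\sum_if^{(i)}_e\le c_e$ and $f^{(i)}_e\le x_ic_e$, and it maximizes $\sum_iw_ix_i$.

Consider the staircase known from unsplittable flow on paths [4]. It is a path $s,v_1,\dots,v_m$ in which the arc into $v_j$ has capacity $2^{-j}$ and $v_j$ has demand $2^{-j}$. Setting every $x_i=1/2$ is feasible, so $y^*\ge m/2$. But serving $v_j$ cuts off all later vertices, so $OPT=1$. No rounding of this relaxation can therefore preserve more than a $2/m$ fraction of its value.

**Example 2.** Take customers $h,o_1,\dots,o_K$ of demand 1 and $v_1,\dots,v_K$ of demand $1/K$. The arcs are $(s,h)$ and, for each $a$, the arcs $(s,o_a)$, $(h,v_a)$ and $(o_a,v_a)$. All have capacity 1.

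The $2K$ customers other than $h$ can be served together. Customer $h$ uses just one arc and is compatible with each other customer on its own. Yet once $h$ is served, one member of every pair $\{o_a,v_a\}$ is lost. So the harm done by a customer is bounded neither by the arcs it uses nor by its pairwise conflicts. Here the harm comes from cutting off a vertex of large degree, which suggests the loads of Section 6.

## 4 Hardness Results

We use the following theorem of Zuckerman.

**Theorem 4.1 ([17])** *For every fixed $\delta>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\delta}$.*

The reduction below is that of [6, Theorem 4.7]. We pad it so that all demands are equal, and take copies to vary the optimum.

**Theorem 4.2** *Fix $0<\delta<1/2$ and $1/2\le\gamma<1$. Unless $P=NP$, no polynomial-time algorithm does any of the following:*

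*(a) approximates $\mathcal P$ within $m^{1/2-\delta}$;*

*(b) approximates the bilateral problem within $(m+k)^{1/2-\delta}$, either for $w_j=1$ or for $w_j=\alpha_j$;*

*(c) finds a solution of value at least $m^{2\gamma-1+\delta}$ in every unit-weight instance of $\mathcal P$ with $OPT\ge m^{\gamma-\delta}$.*

**Proof.** Given a graph $Q$ on $n\ge2$ vertices, build an undirected unit-capacity network with one supplier $s$ and no budget. Each vertex of $Q$ becomes a customer of demand $n-1$ and weight 1. For an edge $\{u,v\}$ of $Q$, add a vertex $x_{uv}$ adjacent to $s,u,v$. For a non-adjacent pair $\{u,v\}$, add one vertex adjacent to $s,u$ and another adjacent to $s,v$. There are $\Theta(n^2)$ edges, and every customer has degree $n-1$.

An independent set is served by sending one unit through each neighbor of each of its members. If $\{u,v\}$ is an edge of $Q$, then only $2n-3$ units can enter $\{u,v,x_{uv}\}$, so $u$ and $v$ cannot both be served. The feasible sets are thus exactly the independent sets, which proves (a).

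For (b), give each customer a contract with $s$ of amount $n-1$. The two objectives then differ only by the factor $n-1$.

For (c), put $a=(2\gamma-1)/(1-\gamma)$ and take $\lceil n^a\rceil$ disjoint copies. Then $m=\Theta(n^{2+a})$, so
$$m^\gamma=\Theta(n^{1+a}),\qquad m^{2\gamma-1}=\Theta(n^a),\qquad m^\delta=\Omega(n^{2\delta}).$$
Let $n$ be large. If $Q$ has an independent set of size at least $n^{1-\delta}$, then $OPT\ge m^{\gamma-\delta}$. The supposed algorithm then serves at least $n^\delta$ customers in some copy. Otherwise a single vertex of $Q$ is within $n^{1-\delta}$ of optimal. Taking the better of the two answers contradicts Theorem 4.1. □

On the instances in (c), our algorithm obtains value $\Omega(m^{2\gamma-1-2\delta})$.

## 5 Useful flow-theoretic tools

From now on we assume that each customer can be served on its own within the budget. The others may be treated as ordinary vertices, and if none remains then $OPT=0$. We also delete loops and isolated vertices. Hence $|V|\le2m$ and $|C|\le m$.

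For $b\in\mathbb R^V$ and $X\subseteq V$, let $b(X)=\sum_{v\in X}b_v$. Let $\mathbf e_v$ be the unit vector at $v$, and let $d_S=\sum_{i\in S}d_i\mathbf e_i$. Let $c(X)$ be the total capacity of the arcs entering $X$; this function is submodular. A flow $f$ *routes* $b$ if $f_{in}(v)\ge b_v$ for all $v$, and $b$ is then *routable*.

**Theorem 5.1 (Gale [9])** *A vector $b$ is routable if and only if $b(X)\le c(X)$ for every $X\subseteq V$.*

For routable $b$, a set $X$ is *tight* if $b(X)=c(X)$. By submodularity, a union of tight sets is tight.

**Residual capacities.** Given a flow $f$, each arc $e=(u,v)$ yields a residual arc $(u,v)$ of capacity $c_e-f_e$ and a residual arc $(v,u)$ of capacity $f_e$. Let $\mathrm{res}(X,Y)$ be the total residual capacity from $X$ to $Y$. Then
$$c(X)-f_{in}(X)=\mathrm{res}(V\setminus X,\,X).\tag{1}$$
In particular, if $f$ routes $b$ and $X$ is tight, then no residual capacity enters $X$, and $f_{in}(v)=b_v$ for all $v\in X$.

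For disjoint sets $Y$ and $L$, subtract (1) for $L$ from (1) for $Y\cup L$ and drop the term $-\mathrm{res}(Y,L)$. This gives
$$c(Y\cup L)-c(L)\le f_{in}(Y)+\mathrm{res}(V\setminus(Y\cup L),\,Y).\tag{2}$$

**Supplies.** A *supply vector* is a non-negative $\kappa\in\mathbb R^V$ that vanishes outside $U$. We measure money in units of $B/m$, and set
$$r_s=\frac{B}{m\,p_s},\qquad \|\kappa\|=\sum_{s\in U}\frac{\kappa_s}{r_s}.$$
Thus $r_s$ is the amount that $s$ sells for one unit of money, and the budget reads $\|\kappa\|\le m$.

We say that $\kappa$ *serves* $S\subseteq C$ if $d_S-\kappa$ is routable. In that case, decomposing a routing into paths and discarding the surplus gives a flow $g$ with
$$g_{in}=d_S-\bar\kappa\quad\text{for some supply vector }\bar\kappa\le\kappa.\tag{3}$$
Call $S$ *admissible* if some $\kappa$ serves it, and *affordable* if some $\kappa$ with $\|\kappa\|\le m$ does. By (3), the affordable sets are exactly the customer sets of solutions of $\mathcal P$. A minimum-cost flow computation tests either property.

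**Nested cuts.** We also need a standard monotonicity property of minimum cuts (compare [10]). For a submodular function $\sigma$, the minimizers among the sets containing a fixed vertex $i$ are closed under intersection, so there is a smallest one.

**Lemma 5.2** *Let $X^*$ be this smallest minimizer, let $u\in X^*$, and let $\eta\ge0$. Obtain $\sigma'$ from $\sigma$ by adding $\eta$ to the value of every set containing $u$. Then the smallest minimizer of $\sigma'$ among the sets containing $i$ is a subset of $X^*$.*

**Proof.** For $X\ni i$ we have $\sigma(X\cap X^*)\le\sigma(X)+\sigma(X^*)-\sigma(X\cup X^*)\le\sigma(X)$. The set $X\cap X^*$ contains $u$ exactly when $X$ does. Hence $\sigma'(X\cap X^*)\le\sigma'(X)$. □

## 6 A new pricing mechanism

Let $\deg(v)$ be the number of arcs entering or leaving $v$, and put $\omega_v=\deg(v)+1$. Then $\omega_v\ge2$ and $\omega(V)\le4m$.

**Definition 3** *A* background *for an admissible set $S$ consists of a* level *$\ell_v\ge0$ for each vertex $v$, and a supply vector $\kappa^*$. With*
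$$z_v=\omega_v\ell_v,\qquad b^*=d_S+z-\kappa^*,\qquad L_\theta=\{v:\ell_v<\theta\},$$
*it must satisfy:*

- *(B1) $b^*$ is routable;*
- *(B2) $L_\theta$ is tight for $b^*$, for every $\theta>0$;*
- *(B3) $\ell_s\ge r_s$ for every supplier $s$, with equality if $\kappa^*_s>0$.*

Taking $\theta$ large in (B2) shows that $V$ is tight.

**Lemma 6.1** *Every admissible set has a background, and one can be computed in polynomial time.*

The proof is in the appendix. Informally, each vertex $v$ has $\omega_v$ units of fictitious money, and $\ell_v$ is the amount of power that one unit buys there when the market clears. A real customer is charged for the background load it takes away and for any extra supply it needs.

**Definition 4** *Fix $S$ and a background. A* displacement *for a customer $i\notin S$ is a vector $\Delta$ with $0\le\Delta\le z$, together with a supply vector $\Gamma$, such that*
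$$b^*+d_i\mathbf e_i-\Delta-\Gamma\quad\text{is routable.}$$
*Its* charge *is $\sum_{v:\,\ell_v>0}\Delta_v/\ell_v+\|\Gamma\|$. Let $\chi(i)$ be the least charge of a displacement. The* toll *of $i$ is $\tau(i)=1+5\chi(i)$.*

If a displacement exists, then $\kappa^*+\Gamma$ serves $S\cup\{i\}$. Conversely, if $\Gamma$ serves $S\cup\{i\}$, then $(z,\Gamma)$ is a displacement. So the toll is defined exactly when $S\cup\{i\}$ is admissible, and it can be computed by linear programming.

**Lemma 6.2** *Let $O\subseteq C\setminus S$, and suppose that $\kappa$ serves $S\cup O$. Then $\sum_{o\in O}\chi(o)\le4m+\|\kappa\|$.*

**Proof.** Let $h$ route $b^*$. Since $V$ is tight, $h_{in}=b^*$. By (3) there is a flow $g$ with $g_{in}=d_{S\cup O}-\bar\kappa$ and $\bar\kappa\le\kappa$. View $g-h$ as a non-negative flow by reversing the arcs on which it is negative. Its net inflow is $(d_O+\kappa^*)-(z+\bar\kappa)$.

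Add an auxiliary source, with an arc carrying $z_v$ to each vertex $v$ and a further arc carrying $\bar\kappa_s$ to each supplier $s$. Add an auxiliary sink, with an arc carrying $d_o$ from each $o\in O$ and an arc carrying $\kappa^*_s$ from each supplier $s$. Flow is now conserved on $V$, so we can decompose it into cycles and source–sink paths.

Fix $o\in O$, and consider the paths whose last arc leaves $o$. They carry $d_o$ in total. Let $\Delta^o_v$ be the amount they carry on the source arc of value $z_v$, and $\Gamma^o_s$ the amount on the source arc of value $\bar\kappa_s$.

Add these paths, without their auxiliary arcs, to $h$. The result lies between $h$ and $g$ on every arc, so it is a flow. Its net inflow is $b^*+d_o\mathbf e_o-\Delta^o-\Gamma^o$. Thus $(\Delta^o,\Gamma^o)$ is a displacement for $o$.

Different customers use different paths. Hence $\sum_o\Delta^o\le z$ and $\sum_o\Gamma^o\le\kappa$, and the charges add up to at most $\omega(V)+\|\kappa\|$. □

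## 7 Approximation algorithm for full service

Scale the weights so that the largest is 1. The algorithm starts from $S_0=\emptyset$ and repeats the following for $j=0,1,\dots$:

1. Find the customers $i\notin S_j$ for which $S_j\cup\{i\}$ is admissible. If there are none, stop.
2. Compute a background for $S_j$ and the tolls of these customers.
3. Obtain $S_{j+1}$ by adding one of them that minimizes $\tau(i)/w_i$.

It returns the last affordable set $S_j$ or a single customer of weight 1, whichever is heavier, together with a minimum-cost flow. There are at most $m$ additions, each taking polynomial time.

### 7.1 Making room for one customer

**Lemma 7.1** *Fix an admissible set $S$ and a background for it. Let $i\notin S$ be a customer such that $S\cup\{i\}$ is admissible. Let $O\subseteq C\setminus(S\cup\{i\})$, and suppose that $\kappa$ serves $S\cup O$. Then there are a set $D\subseteq O$ and a supply vector $\kappa'\ge\kappa$ such that $\kappa'$ serves $S\cup\{i\}\cup(O\setminus D)$ and*
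$$|D|+\|\kappa'-\kappa\|\le\tau(i).$$

**Proof.** Fix a displacement $(\Delta,\Gamma)$ for $i$ of charge $\chi=\chi(i)$. We first extract some information from it. We then build $D$ and $\kappa'$ by a repair process, which is needed only in the analysis.

*Depleted vertices.* Let $A=\{v:\Delta_v>z_v/2\}$. Let $N$ consist of $i$, the vertices of $A$, and all vertices joined to $A$ by an arc in either direction. Each $v\in A$ has $\ell_v>0$ and contributes more than $\omega_v/2$ to the charge. Hence $\omega(A)\le2\chi$, and so
$$|A|\le\chi,\qquad |N\setminus\{i\}|\le\omega(A)\le2\chi.\tag{4}$$

*A lower bound on cuts.* For $\theta>0$, call a supplier $s$ *$\theta$-cheap* if $r_s\ge\theta$, and define
$$J(\theta)=\Delta(L_\theta)+\sum_{s:\,r_s<\theta}\Gamma_s .$$
Let $Y\subseteq V\setminus L_\theta$ contain no $\theta$-cheap supplier, and suppose that $i\in Y\cup L_\theta$. We claim that
$$c(Y\cup L_\theta)-c(L_\theta)\ \ge\ d_S(Y)+d_i-J(\theta)+\frac\theta2\,\omega(Y\setminus A).\tag{5}$$

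To see this, apply Theorem 5.1 to the vector of Definition 4 and the set $Y\cup L_\theta$. Since $b^*(L_\theta)=c(L_\theta)$, the left side of (5) is at least
$$d_S(Y)+d_i+(z-\Delta)(Y)-\kappa^*(Y)-\Delta(L_\theta)-\Gamma(Y\cup L_\theta).$$
Three observations now give (5).

- A supplier $s\in Y$ has $r_s<\theta\le\ell_s$. So $\kappa^*(Y)=0$ by (B3).
- A supplier $s\in L_\theta$ has $r_s\le\ell_s<\theta$. So $Y\cup L_\theta$ contains no $\theta$-cheap supplier, and $\Delta(L_\theta)+\Gamma(Y\cup L_\theta)\le J(\theta)$.
- We have $z-\Delta\ge0$ everywhere, and $z_v-\Delta_v\ge z_v/2\ge\theta\omega_v/2$ for $v\in Y\setminus A$.

The case $Y=\emptyset$ of (5) says that
$$i\in L_\theta\ \Longrightarrow\ J(\theta)\ge d_i.\tag{6}$$

*Step sizes.* On the real line, place mass $\Delta_v$ at the point $\ell_v$ for each vertex $v$, and mass $\Gamma_s$ at the point $r_s$ for each supplier $s$. There is no mass at 0, because $\Delta\le z$. The mass strictly to the left of $\theta$ is $J(\theta)$. By (6) with $\theta$ large, the total mass is at least $d_i$.

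For $0<\rho\le d_i$, let $\theta(\rho)$ be the least $\theta$ for which $(0,\theta]$ has mass at least $\rho$. This function is non-decreasing. It takes each of its values on an interval whose length is at most the mass at that value. Therefore
$$J(\theta(\rho))<\rho,\qquad\int_0^{d_i}\frac{d\rho}{\theta(\rho)}\le\chi.\tag{7}$$

*The repair.* Begin with $D=O\cap A$ and $\kappa'=\kappa$. At any stage, put
$$b=d_{S\cup(O\setminus D)}-\kappa',\qquad\sigma(X)=c(X)-b(X),\qquad F=\min_{X\ni i}\sigma(X),\qquad\rho=d_i-F.$$
Let $X^*$ be the smallest set containing $i$ with $\sigma(X^*)=F$.

We will only enlarge $D$ and $\kappa'$. So $b$ stays routable, and $F$ is non-negative and never decreases. By Theorem 5.1, $b+F\mathbf e_i$ is routable, and $X^*$ is tight for it. If $\rho\le0$, then $\kappa'$ serves $S\cup\{i\}\cup(O\setminus D)$ and we stop.

Otherwise, put $\theta=\theta(\rho)$ and let $f$ route $b+F\mathbf e_i$. A residual arc of $f$ is *wide* if its capacity is at least $\theta/2$. A *wide path* is a path of wide arcs, possibly a single vertex. A *donor* is either a $\theta$-cheap supplier, or a customer in $O\setminus D$ whose demand is at least $\theta/2$.

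**Claim 7.2** *Inside $X^*$ there is a wide path from a donor to a vertex of $N$.*

*Proof of the claim.* Since $J(\theta)<\rho\le d_i$, implication (6) gives $i\notin L_\theta$. Let $W=X^*\setminus L_\theta$. Let $Y$ be the set of vertices from which $N\cap W$ can be reached by a wide path inside $W$. Then $i\in N\cap W\subseteq Y$. Suppose, for a contradiction, that $Y$ contains no donor.

Consider a residual arc of positive capacity from $v\notin Y\cup L_\theta$ to $y\in Y$. No residual capacity enters the tight set $X^*$, so $v\in W\setminus Y$. By the definition of $Y$, the arc is not wide and $v\notin N$. As $v$ is a neighbor of $y$, it follows that $y\notin A$. At most $\deg(y)$ residual arcs enter $y$, and thus
$$\mathrm{res}(V\setminus(Y\cup L_\theta),\,Y)\le\frac\theta2\sum_{y\in Y\setminus A}\deg(y).$$

Next, $f_{in}$ agrees with $b+F\mathbf e_i$ on $Y\subseteq X^*$. The customers of $O\setminus D$ in $Y$ lie outside $A$ and have demand below $\theta/2$. Hence
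$$f_{in}(Y)\le d_S(Y)+F+\frac\theta2\,|Y\setminus A|.$$
Substituting both bounds into (2) gives
$$c(Y\cup L_\theta)-c(L_\theta)\le d_S(Y)+F+\frac\theta2\,\omega(Y\setminus A).$$
Since $Y$ contains no $\theta$-cheap supplier, (5) applies as well. Together they give $F\ge d_i-J(\theta)$, that is, $\rho\le J(\theta)$. This contradicts (7) and proves the claim.

Take such a path, from a donor $u$ to $x\in N$. If $u$ is a customer, add it to $D$. If $u$ is a supplier, raise $\kappa'_u$ by $\theta/2$, which costs $\theta/(2r_u)\le1/2$. This is one *step* of the repair. It increases $|D|+\|\kappa'-\kappa\|$ by at most 1.

*Counting the steps.* Let $\sigma'$, $F'$ and $\rho'$ be the quantities after a step. The step adds the same amount, at least $\theta/2$, to $\sigma(X)$ for every $X\ni u$, and leaves the other values unchanged. By Lemma 5.2, the new $X^*$ is contained in the old one. Moreover,
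$$\sigma'(X)\ge F+\theta/2\qquad\text{whenever }i,x\in X.\tag{8}$$
This is immediate if $u\in X$. If $u\notin X$, then the wide path enters $X$, and (1) gives $\sigma(X)-F\ge c(X)-f_{in}(X)\ge\theta/2$.

Call the step *short* if $F'<F+\theta/2$, and *long* otherwise. After a short step, (8) shows that $x$ is no longer in $X^*$. In particular $x\ne i$. Since $X^*$ only shrinks, each short step permanently removes a vertex of $N\setminus\{i\}$ from it. By (4), there are at most $2\chi$ short steps.

If a long step does not end the repair, then $0<\rho'\le\rho-\theta(\rho)/2$. As $\theta(\cdot)$ is non-decreasing,
$$\int_{\rho'}^{\rho}\frac{d\xi}{\theta(\xi)}\ \ge\ \frac{\rho-\rho'}{\theta(\rho)}\ \ge\ \frac12 .$$
The intervals $(\rho',\rho]$ of different steps are disjoint. By (7), there are at most $2\chi$ such steps.

The repair therefore ends after at most $4\chi+1$ steps. Initially $|D|\le|A|\le\chi$. So at the end $|D|+\|\kappa'-\kappa\|\le5\chi+1=\tau(i)$. □

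### 7.2 Analysis of the greedy selection

Let $T_j$ be the sum of the tolls of the members of $S_j$, each taken at the time it was chosen. Note that $OPT\le|C|\le m$.

Applying Lemma 7.1 with $O=\emptyset$ at each addition shows that $S_j$ is served by a supply vector of norm at most $T_j$. Hence
$$T_j\le m\ \Longrightarrow\ S_j\text{ is affordable.}\tag{9}$$

Next we track what remains of an optimal solution. We claim that for each $j$ there are a set $O_j\subseteq C\setminus S_j$ and a supply vector $\kappa^j$ serving $S_j\cup O_j$, with
$$w(O_j)\ge OPT-T_j,\qquad\|\kappa^j\|\le m+T_j.\tag{10}$$
For $j=0$, take an optimal solution. Now suppose that $i$ is added to $S_j$. If $i\in O_j$, remove it from $O_j$ and keep the supply vector; the loss is $w_i\le1\le\tau(i)$. If $i\notin O_j$, apply Lemma 7.1 to $O_j$ and $\kappa^j$, and set $O_{j+1}=O_j\setminus D$ and $\kappa^{j+1}=\kappa'$. Since $w(D)\le|D|$, the bounds (10) are preserved.

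Suppose that $T_j\le OPT/2$. Then $w(O_j)\ge OPT/2$ and $\|\kappa^j\|\le3m/2$. Every member of the non-empty set $O_j$ is a candidate in step 1, so the algorithm does not stop. By Lemma 6.2,
$$\sum_{o\in O_j}\tau(o)\le m+5\Big(4m+\frac{3m}2\Big)=\frac{57m}2 .$$
The customer $i$ chosen next therefore satisfies
$$\frac{\tau(i)}{w_i}\le\frac{57m}{OPT}.\tag{11}$$

It follows that the algorithm reaches a first index $j$ with $T_j>OPT/2$. Every member of this $S_j$ satisfies (11), so
$$w(S_j)\ge\frac{OPT}{57m}\,T_j>\frac{OPT^2}{114\,m}.$$
By (9), $S_{j-1}$ is affordable. The output thus has value at least
$$\max\{w(S_{j-1}),1\}\ge\frac{w(S_j)}2\ge\frac{OPT^2}{228\,m}.$$
The value is also at least 1, so it is at least the geometric mean $OPT/\sqrt{228\,m}$ of these two bounds. Undoing the scaling of the weights, we obtain the main result.

**Theorem 7.3** *There is a deterministic polynomial-time algorithm that, given any instance of $\mathcal P$ with $m$ arcs, finds a solution that meets every accepted demand in full, respects all capacities and the budget, and has value at least $OPT/(16\sqrt m)$. If all weights are at most $w_{max}$, the value is also at least*
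$$\frac{OPT^2}{228\,m\,w_{max}}.$$

## 8 Extensions and Applications

### 8.1 Bilateral contracts with many sources

The difficulty identified in [6] is that the seller and buyer of a satisfied contract need not be joined by any path that carries flow. We avoid it by treating sellers and buyers separately, in the manner of the Mendelsohn–Dulmage theorem [15].

**Theorem 8.1** *The bilateral problem of Definition 2, with $m$ edges, $k$ contracts and arbitrary positive weights, has a deterministic polynomial-time $32\sqrt{m+k}$-approximation.*

**Proof.** We first show that $R$ is satisfiable if and only if some $s$–$t$ flow $f^1$ saturates its seller arcs and some $s$–$t$ flow $f^2$ saturates its buyer arcs. Necessity is clear.

For sufficiency, augment $f^1$ and $f^2$ to maximum flows along shortest augmenting paths. This never decreases the flow on an arc out of $s$ or into $t$. Let $Z$ be the source side of a minimum cut. Both flows saturate the arcs leaving $Z$ and vanish on the arcs entering $Z$. Use $f^1$ on the arcs with an end in $Z$, and $f^2$ on the remaining arcs. The result is an $s$–$t$ flow that agrees with $f^1$ on all seller arcs and with $f^2$ on all buyer arcs.

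Now build an instance of $\mathcal P$ with no budget. For each contract $j$, create a customer $x_j$ of demand $2\alpha_j$ and weight $w_j$. Take a copy of $H$, and redirect the buyer arc of $j$ so that it ends at $x_j$. Take a second copy with all arcs reversed, and redirect the reversed seller arc of $j$ so that it ends at $x_j$. Identify $s$ of the first copy with $t$ of the second, and make this vertex the only supplier.

Customer $x_j$ has no outgoing arcs, and it is served exactly when both of its entering arcs are saturated. By the equivalence above, the feasible customer sets correspond exactly to the satisfiable sets of contracts. The instance has $4(m+k)$ arcs, so Theorem 7.3 gives the stated ratio. □

The freedom that Definition 2 leaves to rejected contracts is essential.

**Proposition 8.2** *In the strict variant it is NP-hard to decide whether a non-empty satisfiable set exists, even when the network is a single edge. Hence no finite approximation ratio is achievable in polynomial time unless $P=NP$.*

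**Proof.** Take an instance of PARTITION consisting of positive integers $a_1,\dots,a_n$ with sum $M$. Let the edge $\{u,v\}$ have capacity $1/2$. Create a contract of amount $2a_j$ from $u$ to $v$ for each $j$, and one contract of amount $M$ from $v$ to $u$.

The net transfer required by a set of contracts is an integer, so the set is satisfiable exactly when this transfer is zero. For a non-empty set, this happens exactly when it consists of the last contract and of contracts whose $a_j$ sum to $M/2$. □

### 8.2 Integral flows and relaxed demands

If capacities and demands are integers, the final minimum-cost flow can be taken integral and decomposed into integral path flows. Theorem 7.3 then gives the ratio $O(\sqrt m)$ for integral splittable flow with one source and distinct sinks. In this case it removes the factor $\sqrt{d_{max}}\log^2m$ from the bound of [11].

The theorem can also be applied to the demands $(1-\epsilon)d_i$. For weights at most 1 and $0\le\epsilon<1$, this gives an $\epsilon$-relaxed solution of value at least $OPT_\epsilon^2/(228m)$. Here $OPT_\epsilon\ge OPT$ is the optimum of the relaxed problem itself.

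## 9 Discussion and Concluding Remarks

An operator need not curtail accepted customers to obtain a guarantee of order $OPT^2/m$. The same order is attainable with full service, and no polynomial-time policy with full service improves on it by a fixed power of $m$ unless $P=NP$. For bilateral trading, approximability depends sharply on one market rule: whether the parties to a rejected contract may still be used to balance the network.

Two questions remain. First, can the ratio in Theorem 8.1 be reduced to $O(\sqrt m)$ when $k$ is much larger than $m$? Second, Example 1 rules out the relaxation of [6], and our algorithm recomputes its prices after every acceptance. Is there a linear relaxation of $\mathcal P$ of polynomial size whose integrality gap is $O(\sqrt m)$?

## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

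[2] Y. Azar and O. Regev. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica*, 44(1):49–66, 2006.

[3] C. Barrett et al. Statistical analysis of algorithms: a case study of market-clearing mechanisms in the power industry. *Journal of Graph Algorithms and Applications*, 7(1):3–31, 2003.

[4] A. Chakrabarti, C. Chekuri, A. Gupta and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47(1):53–78, 2007.

[5] A. Chaturvedi et al. Improved throughput for all-or-nothing multicommodity flows with arbitrary demands. arXiv:2005.04533.

[6] D. Cook, V. Faber, M. Marathe, A. Srinivasan and Y. J. Sussmann. Computational aspects of market-clearing mechanisms in deregulated power industry. Preliminary version: Low-bandwidth routing and electrical power networks, in *Proc. ICALP*, LNCS 1443, pp. 604–615, 1998.

[7] Y. Dinitz, N. Garg and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

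[8] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[9] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[10] G. Gallo, M. D. Grigoriadis and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

[11] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. In *Proc. STOC*, pp. 19–28, 1999.

[12] S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using greedy algorithms and packing integer programs. In *Proc. IPCO*, pp. 153–168, 1998.

[13] K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. In *Proc. IPCO*, pp. 325–337, 2004.

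[14] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7:97–107, 1974.

[15] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10:230–241, 1958.

[16] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory of Computing*, 13(20):1–25, 2017.

[17] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.

## Appendix: Proof of Lemma 6.1

We use progressive filling, as for lexicographically optimal flows [14, 8], with a rule that fixes each supplier's output at the right moment.

The procedure maintains a time $\theta$, the levels $\ell$ and the vector $\kappa^*$, and it keeps $b^*$ routable. Each supplier is *open* or *closed*. An open supplier has $\kappa^*_s=\infty$, so a set containing it imposes no constraint and is never tight. Let $L$ denote the union of all currently tight sets, which is itself tight. Every vertex outside $L$ has level $\theta$.

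Initially $\theta=0$, all levels are 0, and all suppliers are open. Then $b^*$ is routable because $S$ is admissible. While $L\ne V$, perform one of the following operations and recompute $L$.

(i) If an open supplier $s$ has $r_s=\theta$, close it. Set $\kappa^*_s$ to the least non-negative value that keeps $b^*$ routable.

(ii) Otherwise raise $\theta$, and with it the levels outside $L$. Stop when $\theta$ reaches $r_s$ for an open supplier $s$, or when any further increase would destroy routability.

*Termination.* Operation (ii) stops at a finite time: either some supplier is open, or the constraint $b^*(V)\le0$ bounds $\theta$. Neither operation changes $b^*$ on $L$, since $L$ contains no open supplier. So $L$ only grows, and all its earlier values remain tight. Each operation (ii) either enlarges $L$ or is followed by an operation (i). Hence there are at most $|V|+2|U|$ operations. At the end $L=V$, so all suppliers are closed and $\kappa^*$ is finite.

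*Correctness.* Property (B1) holds throughout. The final level of a vertex is the time at which it entered $L$. Each $L_\theta$ with $\theta>0$ is therefore one of the successive values of $L$, which proves (B2).

A supplier $s$ cannot enter $L$ before it is closed at time $r_s$, so $\ell_s\ge r_s$. If it is closed with $\kappa^*_s>0$, then by minimality it lies in a tight set at that moment, so $\ell_s=r_s$. This proves (B3).

*Running time.* Each operation is a linear program in the flow variables. So is the test for $v\notin L$, which asks whether $b^*+\eta\,\mathbf e_v$ is routable for some $\eta>0$. It remains to bound the sizes of the numbers.

An operation that does not enlarge $L$ produces either $\kappa^*_s=0$ or $\theta=r_s$. Suppose that an operation enlarges $L$ to $L'$, and put $K=L'\setminus L$. Both sets are tight, so
$$d_S(K)+\theta\,\omega(K)-\kappa^*(K)=c(L')-c(L).$$
Every supplier closed earlier with positive supply already lies in $L$. In case (ii) we therefore have $\kappa^*(K)=0$, and the equation expresses $\theta$ in terms of the input. In case (i) we have $\theta=r_s$ and $\kappa^*(K)=\kappa^*_s$, and it expresses $\kappa^*_s$ in terms of the input. All numbers thus have polynomial size. ∎
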